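\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dtv}{d_{TV}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Error Bounds for the Consistent Bayesian Posterior\\ of an Underdetermined H\"older Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the consistent Bayesian posterior of Butler, Jakeman and Wildey can be approximated from $N$ model evaluations. The model maps $[0,1]^n$ to $\R^m$, $m<n$, has bounded $C^r$ norm, $r>1$, and satisfies the usual solvability assumptions, with sufficiently large constants. The prior density is Lipschitz and positive, and the observed density is Lipschitz and compactly supported. The push-forward density of the prior may be unbounded and irregular. With $s=n-m+1$, the worst-case total variation error of the best adaptive randomized algorithm has exact order $1$ for $r<s$, $(\log N)^{-s}$ for $r=s$, and $N^{-(r-s)/n}$ for $r>s$. On the same class, the push-forward of the prior cannot be approximated uniformly for any $r$. We also find the exact order of the modulus of continuity of the posterior with respect to the model. The upper bounds rest on two refinements of Sard's theorem: a relative error bound for push-forward densities outside a small set of values, and a sharp logarithmic bound on near-critical values at the limiting smoothness $C^{s-1,1}$.
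\end{abstract}

\noindent{\bf Keywords:} stochastic inverse problems, push-forward measures, surrogate models, lower bounds, Sard's theorem

\noindent{\bf AMS subject classifications:} 60B10, 65Y20, 58K05, 32B20

\section{Introduction}\label{sec:intro}

Many calibration problems ask for a distribution of model parameters that reproduces an observed distribution of outputs. Butler, Jakeman and Wildey \cite{BJW} solve this problem by updating a prior. If $Q$ maps $n$ parameters to $m$ quantities of interest (QoI), their \emph{consistent Bayesian posterior} has density
\begin{equation}\label{eq:post}
p(\lambda)\,\frac{g(Q(\lambda))}{\pi_Q(Q(\lambda))},
\end{equation}
where $p$ is the prior density, $g$ is the observed density, and $\pi_Q$ is the density of the push-forward of the prior. They prove stability with respect to the observed density and the prior, and they bound the error in the posterior by the error in $\pi_Q$. When $\pi_Q$ is smooth, kernel density estimation from $N$ model evaluations then gives the rate $N^{-2/(m+4)}$, which does not involve $n$. They point to surrogate models as a way to converge faster.

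Surrogates have since been analyzed under boundedness and equicontinuity hypotheses on the approximate push-forward densities \cite{BJW2,BWZ} and, for the forward problem, under a lower bound on the gradient of the model \cite{DFS}. These hypotheses are not needed to define \eqref{eq:post}. A model that is nearly constant on part of its domain has a sharply peaked $\pi_Q$, however smooth the model is.

In this paper we keep the solvability assumptions of \cite{BJW} and add only a bound on the $C^r$ norm of $Q$, $r>1$. We work on a cube, with a positive Lipschitz prior density and a compactly supported Lipschitz observed density. For $m<n$, and for large enough constants in the assumptions, the smallest possible worst-case error in total variation is
\begin{equation}\label{eq:rate}
e_N\asymp
\begin{cases}
1, & r<s,\\
(\log N)^{-s}, & r=s,\\
N^{-(r-s)/n}, & r>s,
\end{cases}
\qquad s:=n-m+1 .
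\end{equation}
Three features of this result deserve mention.
\begin{itemize}
\item The number of parameters decides whether uniform convergence is possible at all. With one QoI, bounds on $n$ derivatives are necessary and sufficient. Randomization and adaptivity do not help, and neither does a Jacobian of full rank at every point.
\item For $r\ge s$ the inverse problem is easier than the forward problem. No algorithm approximates $\pi_Q$ uniformly in total variation on this class, for any $r$. The upper bounds therefore cannot be obtained from the error bound in \cite[Theorem~5.1]{BJW}.
\item The same three regimes govern sensitivity to model error. A perturbation of $Q$ of size $\epsilon$ within the class changes the posterior by order $1$, $(\log 1/\epsilon)^{-s}$ or $\epsilon^{1-s/r}$ in the worst case. For the uniform prior, this is already visible in the posterior mean.
\end{itemize}

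The number $s$ is the threshold in Sard's theorem \cite{Whitney,Sard,Bates}. It appears because the posterior gives a set of parameters no more probability than the observed measure gives its image. Thus it is the size of the set of near-critical \emph{values} that matters. Yomdin \cite{Yomdin} bounded this size for $r>s$. We need two further results. For $r>s$ we need sharp control of the \emph{relative} change in $\pi_Q$ at the remaining values. For $r=s$, where Yomdin's bound does not decay, we need the exact rate at which the set of near-critical values shrinks.

Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:relative} proves the relative error bound. Section~\ref{sec:stability} proves stability with respect to the model, including the limiting case $r=s$, and Section~\ref{sec:comp} deduces the upper bounds. The examples that give the lower bounds are in Section~\ref{sec:examples}. We compare with other approaches in Section~\ref{sec:compare} and conclude in Section~\ref{sec:conclusion}.

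\section{A class of models and an approximation problem}\label{sec:problem}

Let $\Lambda=[0,1]^n$, $1\le m<n$ and $s=n-m+1\ge2$. For $r>1$, $C^r$ denotes the H\"older space $C^{k,r-k}$ with $k=\lceil r\rceil-1$. In particular, $C^s$ means $C^{s-1,1}$. We write $|A|$ for Lebesgue measure, $B(q,\eta)$ for an open ball, $B_\eta=B(0,\eta)$, and $\|v\|_{\Lip}=\|v\|_\infty+\Lip(v)$. As in \cite{BJW}, $\dtv$ is normalized to be the $L^1$ distance between densities.

\subsection{Defining the posterior}

\begin{assumption}\label{as:dens}
The prior $\mu$ has a positive Lipschitz density $p$ on $\Lambda$. The observed measure $\nu$ has a Lipschitz density $g$ on $\R^m$ with support in $(0,1)^m$.
\end{assumption}

Assumption~\ref{as:dens} is in force throughout.

\begin{definition}
The class $\cQ_r$ consists of the maps $Q:\Lambda\to\R^m$ with $\|Q\|_{C^r}\le L$ for which the push-forward $Q_\#\mu$ has a Lebesgue density $\pi_Q$ and $g\le C\pi_Q$ almost everywhere.
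\end{definition}

The conditions on $Q_\#\mu$ are Assumptions 1 and 2 of \cite{BJW}, with Lebesgue measure as the volume measure on the outputs. The letters $K$ and $c$ denote positive constants that may change from line to line. They, and the constants in $\asymp$, depend only on $n,m,r,p,g,L,C$ unless we say otherwise.

The posterior is the measure $P_Q=\rho_Q(Q(\lambda))\,\mu(d\lambda)$, where $\rho_Q=g/\pi_Q$. A surrogate need not satisfy the solvability assumptions, so we extend this definition to every Borel map $Q$. We let $\pi_Q$ be the density of the absolutely continuous part of $Q_\#\mu$, and we set $\rho_Q=0$ where $\pi_Q=0$ and on a Lebesgue null set carrying the singular part. In all cases
\begin{equation}\label{eq:dom}
Q_\#P_Q\le\nu ,
\end{equation}
with equality for $Q\in\cQ_r$.

\subsection{Optimal accuracy}

\begin{definition}\label{def:alg}
An \emph{algorithm with $N$ evaluations} evaluates $Q$ at no more than $N$ points, which it may choose adaptively and at random. It then returns a measurable function $R$ on $\Lambda\times\R^m$. We set
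\[
e_N=\inf_{\text{algorithms}}\ \sup_{Q\in\cQ_r}\ \mathbb{E}\int_\Lambda\big|R(\lambda,Q(\lambda))-\rho_Q(Q(\lambda))\big|\,d\mu .
\]
\end{definition}

The integral is the total variation error of the approximate density $p(\lambda)R(\lambda,Q(\lambda))$. The second argument of $R$ lets the algorithm use the exact model, free of charge, at any point where this density is later evaluated. This includes the method of \cite{BJW}, for which $R(\lambda,q)=g(q)/\widehat\pi(q)$ with a density estimate $\widehat\pi$. We also define the modulus of continuity
\[
\omega(\epsilon)=\sup\{\dtv(P_Q,P_{Q'}):\ Q,Q'\in\cQ_r,\ \|Q-Q'\|_\infty\le\epsilon\}.
\]

\begin{theorem}\label{thm:main}
Let $r>1$, and let $L$ and $C$ exceed a constant depending only on $n,m,r,p,g$. Then \eqref{eq:rate} holds for $N\ge2$, and for $0<\epsilon\le1/2$,
\[
\omega(\epsilon)\asymp
\begin{cases}
1, & r<s,\\
(\log 1/\epsilon)^{-s}, & r=s,\\
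\epsilon^{1-s/r}, & r>s.
\end{cases}
\]
The upper bound on $e_N$ is attained by a deterministic nonadaptive algorithm that does not use the second argument of $R$. The lower bounds remain true if $\cQ_r$ is restricted to $C^\infty$ maps whose Jacobian has full rank everywhere, and if each evaluation also returns all derivatives of $Q$ at the chosen point.
\end{theorem}

\begin{proposition}\label{prop:forward}
Under the same hypotheses, for every $N$, every algorithm that uses $N$ evaluations to estimate $Q_\#\mu$ has worst-case expected total variation error at least $c$ on $\cQ_r$.
\end{proposition}

\section{A relative error bound for push-forward densities}\label{sec:relative}

We first study small perturbations of a polynomial map. The estimates must be uniform in its coefficients, including the most degenerate ones, and for this we use subanalytic geometry.

\subsection{Parameterizing the contours of a polynomial}

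Subanalytic always means globally subanalytic. We use the following standard facts \cite{vdDM}. The subanalytic sets include the semialgebraic sets and are closed under first-order definitions. A subanalytic function on $\R^m$ is twice continuously differentiable off a closed null set. In a subanalytic family of subsets of $\R$, the number of connected components is bounded. We also use the preparation theorem of Parusi\'nski and Lion--Rolin \cite{Par,LR}, in the form given in \cite[Theorem~2.4]{CM}.

\begin{theorem}[Preparation]\label{thm:prep}
Let $\mathcal F$ be a finite family of subanalytic functions on a subanalytic set $X\subset\R^l\times\R$. Then $X$ has a finite subanalytic partition into graphs over subsets of $\R^l$ and bands $\{(w,z):w\in W,\ \alpha(w)<z<\beta(w)\}$, with infinite endpoints allowed, such that on each band every $f\in\mathcal F$ has the form
\begin{equation}\label{eq:prep}
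f=a_0(w)|z-\vartheta(w)|^{e_0}\;U\big(a_1(w)|z-\vartheta(w)|^{e_1},\dots,a_j(w)|z-\vartheta(w)|^{e_j}\big).
\end{equation}
Here $\vartheta$ and the $a_i$ are subanalytic and the $e_i$ are rational. The function $\vartheta$ is common to all $f$, and its graph misses the band. The argument of $U$ has bounded range, and $U$ is analytic and nonzero near the closure of that range.
\end{theorem}

After splitting $W$, we may assume that $\vartheta\le\alpha$ on all of $W$ or that $\vartheta\ge\beta$ on all of $W$.

In the next three lemmas, $a\in\R^l$ is a parameter, $0<\eta\le1$, and constants depend only on the given subanalytic data. In particular they do not depend on $a$ or $\eta$. We call a Borel set $E\subset\R^m$ \emph{thin} if $|E+B_\eta|\le K\eta$. We call a function $F$ on a ball of radius $\eta$ \emph{moderate} if it is twice continuously differentiable and
\[
\eta|DF|+\eta^2|D^2F|\le K|F| .
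\]
By the chain rule, moderate functions are closed under products, fixed powers of positive functions, and substitution into a function $U$ as in \eqref{eq:prep}. A convex combination of nonnegative moderate functions is moderate, with a constant that does not depend on the weights.

\begin{lemma}\label{lem:base}
Let $G(a,q)$ be subanalytic on $\R^l\times\R^m$ and vanish for $q$ outside a fixed ball. For all $a$ and $\eta$ there is a thin set $E$ such that $G(a,\cdot)$ is moderate on $B(q_0,\eta)$ whenever $q_0\notin E$.
\end{lemma}

\begin{proof}
Let $e$ be a coordinate vector or a sum of two coordinate vectors. Prepare $G(a,q+ze)$ with respect to $z$. Differentiating \eqref{eq:prep} gives $|\partial_z^iG|\le K|z-\vartheta|^{-i}|G|$ on each band, for $i=1,2$. Hence, on each line parallel to $e$, the inequalities $\eta^i|\partial_e^iG|\le K|G|$ fail on a set of length at most $K\eta$.

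Let $S$ be the set of $q$ at which one of these inequalities fails, or near which $G(a,\cdot)$ is not twice continuously differentiable. By Fubini's theorem, $|S|\le K\eta$. Off $S$, the mixed derivatives are controlled by polarization. It remains to show that $E=S+B_\eta$ is thin.

As $(a,\eta)$ varies, the sets $S$ form a uniformly bounded subanalytic family. Each line parallel to a coordinate axis therefore meets $S$ in a bounded number of intervals. Thickening $S$ by $2\eta$ along that axis adds measure at most $K\eta$ and gives another such family. We do this for each of the $m$ axes.
\end{proof}

\begin{lemma}\label{lem:cells}
Let $Y\subset\R^l\times\R^m\times[0,1]^d$ be bounded and subanalytic, with fibers $Y_{a,q}\subset[0,1]^d$. Let $\mathcal F$ be a finite family of subanalytic functions on $Y$. For all $a$ and $\eta$ there is a thin set $E$ with the following property. If $q_0\notin E$ and $B=B(q_0,\eta)$, then there are a finite, possibly empty, disjoint union $\Omega$ of copies of $(0,1)^d$ and Borel functions $Z(q,t)\in Y_{a,q}$ and $H(q,t)>0$ on $B\times\Omega$ such that
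\[
\int_{Y_{a,q}}\phi(z)\,dz=\int_\Omega\phi(Z(q,t))H(q,t)\,dt\qquad(q\in B,\ \phi\ge0\text{ Borel}).
\]
Moreover, $H(\cdot,t)$ and the functions $f(a,\cdot,Z(\cdot,t))$, $f\in\mathcal F$, are moderate on $B$, uniformly in $t$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, apply Lemma~\ref{lem:base} to the indicator of $Y$ and to the members of $\mathcal F$, extended by zero. The indicator is then constant on $B$, and we take $\Omega$ to be a point or empty.

For $d\ge1$, prepare $\mathcal F$ with respect to $z_d$, with $w=(a,q,z_1,\dots,z_{d-1})$. The graphs have null fibers and can be discarded. For each band, apply the inductive hypothesis to its base $W$ and to the functions $\beta-\alpha$, $|\alpha-\vartheta|$, $|\beta-\vartheta|$ and all the $a_i$. This gives $Z'$ and $H'$. For $0<t_d<1$ put
\[
Z=\big(Z',\,(1-t_d)\alpha+t_d\beta\big),\qquad H=(\beta-\alpha)H',
\]
where $\alpha$ and $\beta$ are evaluated at $(a,q,Z')$. The integration formula for the band follows from Fubini's theorem, and $H$ is moderate. Since $\vartheta$ lies on one side of the band,
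\[
0<|Z_d-\vartheta|=(1-t_d)|\alpha-\vartheta|+t_d|\beta-\vartheta| .
\]
This function of $q$ is moderate uniformly in $t$, and so is every expression \eqref{eq:prep}. Finally, take the union over the bands of the sets $E$ and the disjoint union of the spaces $\Omega$.
\end{proof}

Let $\mathcal T$ be the family of polynomial maps $\R^n\to\R^m$ with a fixed bound on the degree and a fixed bound on the coefficients.

\begin{lemma}\label{lem:poly}
For all $T\in\mathcal T$ and $\eta$ there is a thin set $E$ with the following property. If $q_0\notin E$ and $B=B(q_0,\eta)$, then there are a space $\Omega$ as above and Borel maps $\Phi:B\times\Omega\to\Lambda$ and $H:B\times\Omega\to(0,\infty)$ such that $T(\Phi(q,t))=q$,
\begin{equation}\label{eq:disint}
\int_{\Lambda\cap T^{-1}(B)}\phi\,dx=\int_\Omega\int_B\phi(\Phi(q,t))H(q,t)\,dq\,dt\qquad(\phi\ge0\text{ Borel}),
\end{equation}
and, for every $t$,
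\begin{equation}\label{eq:Phi}
\eta|D_q\Phi|+\eta^2|D_q^2\Phi|+\eta|D_q\log H|\le K .
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ be the coefficient vector of $T$. The critical values of $T$ on $\Lambda$ form a semialgebraic family of null sets. By Lemma~\ref{lem:base} applied to its indicator, we may assume that $B$ contains no critical value.

Partition the pairs $(a,x)$ with $x\in\Lambda$ regular according to the first nonzero $m\times m$ minor of $DT(x)$. On one such part, let $z$ be the $n-m$ coordinates of $x$ not involved in that minor. By B\'ezout's theorem, the fibers of $(a,x)\mapsto(a,T(x),z)$ on this part have bounded cardinality. Ordering each fiber lexicographically splits the part into finitely many semialgebraic pieces on which this map is injective.

Let $Y$ be the image of one piece, let $\xi(a,q,z)\in\Lambda$ be the inverse map, and let $\jmath$ be the reciprocal of the absolute value of the minor at $\xi$. By the change of variables formula, $dx=\jmath\,dq\,dz$ on the piece. Apply Lemma~\ref{lem:cells} to $Y$ and $\xi_1,\dots,\xi_n,\jmath$. Put $\Phi=\xi(a,q,Z)$ and multiply $H$ by $\jmath(a,q,Z)$. Since $|\xi_i|\le1$, moderateness gives \eqref{eq:Phi}. Summing over the pieces gives \eqref{eq:disint}.
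\end{proof}

\subsection{Perturbing the polynomial}

\begin{proposition}\label{prop:local}
There are $K$ and $\kappa\in(0,1/4]$, depending only on $\mathcal T$ and a given number $L_1$, such that the following holds. Let $T,\eta,E$ be as in Lemma~\ref{lem:poly}. Let $\tilde p>0$ on $\Lambda$ satisfy $\Lip(\log\tilde p)\le L_1$. Let $u:\Lambda\to\R^m$ be twice continuously differentiable with $|u|+|Du|+|D^2u|\le\kappa\eta$. For each $q_0\notin E$ there is a number $b\ge0$ such that, whenever $0<\theta\le1$ and $\|v\|_{\Lip}\le\kappa\theta\eta$,
\[
e^{-K\theta}b\,dq\ \le\ (T+u+v)_\#(\tilde p\,dx)\ \le\ e^{K\theta}b\,dq\qquad\text{on }B(q_0,\theta\eta/2).
\]
\end{proposition}

\begin{proof}
Only points with $T(x)\in B=B(q_0,\eta)$ contribute. By \eqref{eq:disint}, the measure in question is the integral over $t\in\Omega$ of the measures $F'_\#(w\,dq)$, where on $B$
\[
F(q)=q+u(\Phi(q,t)),\qquad F'(q)=F(q)+v(\Phi(q,t)),\qquad w=\tilde p(\Phi)H .
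\]
Fix $t$. By \eqref{eq:Phi},
\[
\Lip(F-\mathrm{id})\le K\kappa,\qquad \Lip(F'-F)\le K\kappa\theta,\qquad \Lip(DF)+\Lip(\log w)\le K/\eta .
\]
Both $F$ and $F'$ are within $2\kappa\eta$ of the identity. For small $\kappa$ they are bi-Lipschitz, and their images contain $B(q_0,\eta/2)$ by the contraction mapping principle.

Put $q_t=F^{-1}(q_0)$ and $b_t=w(q_t)/\det DF(q_t)$. If $F'(q)\in B(q_0,\theta\eta/2)$, then $|q-q_t|\le2\theta\eta$. For almost every such $q$, the density of $F'_\#(w\,dq)$ at $F'(q)$ is $w(q)/\det DF'(q)$. By the displayed bounds, this is within a factor $e^{K\theta}$ of $b_t$. Take $b=\int_\Omega b_t\,dt$, which is finite because the total mass is finite.
\end{proof}

\section{Stability of the consistent solution with respect to the model}\label{sec:stability}

\begin{theorem}\label{thm:stab}
Let $r\ge s$, $Q\in\cQ_r$ and $0<\delta\le1/2$. Let $Q':\Lambda\to\R^m$ be any Lipschitz map with
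\[
\|Q'-Q\|_\infty\le\delta^r,\qquad \Lip(Q'-Q)\le\delta^{r-1}.
\]
Then $\dtv(P_Q,P_{Q'})$ is at most $K\delta^{r-s}$ if $r>s$, and at most $K(\log1/\delta)^{-s}$ if $r=s$.
\end{theorem}

\subsection{Smoothness above the threshold}

Following Yomdin \cite{Yomdin}, we compare $Q$ with its Taylor polynomials on small cubes. We use all scales between $\delta$ and $1$, which avoids the loss of a logarithmic factor.

\begin{proof}[Proof of Theorem~\ref{thm:stab} for $r>s$]
Let $h\in[\delta,1]$ be a power of $2$, and put $\theta_h=(\delta/h)^{r-1}$. Tile $\Lambda$ by $h^{-n}$ cubes $\lambda_0+h\Lambda$. On each, Taylor's theorem gives
\[
Q(\lambda_0+hx)=Q(\lambda_0)+h(T+u)(x),\qquad Q'(\lambda_0+hx)=Q(\lambda_0)+h(T+u+v)(x).
\]
Here $T$ belongs to a fixed family $\mathcal T$, $\|v\|_{\Lip}\le2\delta^{r-1}$, and $|u|+|Du|+|D^2u|\le K_1h^{r-1}$ because $r>2$. We may take $K_1\ge4$. Set $\eta=K_1h^{r-1}/\kappa$.

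Suppose $\eta\le1$. Proposition~\ref{prop:local} applies on every cube with $\theta=\theta_h$, and $h\theta_h\eta/2\ge2\delta^r$. Let $E_h$ be the union over the cubes of the sets $Q(\lambda_0)+hE$. Then
\begin{equation}\label{eq:Eh}
|E_h+B_{2\delta^r}|\le Kh^{-n}h^m\eta\le Kh^{r-s}.
\end{equation}
Adding the contributions of the cubes, we find for each $q_0\notin E_h$ a number $b\ge0$ such that
\begin{equation}\label{eq:good}
e^{-K\theta_h}b\,dq\le Q_\#\mu,\ Q'_\#\mu\le e^{K\theta_h}b\,dq\qquad\text{on }B(q_0,2\delta^r).
\end{equation}
If $\eta>1$, which includes the case $h=1$, let $E_h=Q(\Lambda)+B_3$. Then \eqref{eq:Eh} holds because $h\ge c$, and \eqref{eq:good} holds with $b=0$.

Countably many balls $B(q_0,\delta^r)$ with $q_0\notin E_h$ cover the complement of $E_h$. Hence, for $\mu$-almost every $\lambda$ with $Q(\lambda)\notin E_h$, the numbers $\pi_Q(Q(\lambda))$ and $\pi_{Q'}(Q'(\lambda))$ are positive and agree within a factor $e^{K\theta_h}$. Since $g$ is bounded and Lipschitz and $\delta^r\le\theta_h$,
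\[
|\rho_{Q'}(Q'(\lambda))-\rho_Q(Q(\lambda))|\le K\theta_h/\pi_Q(Q(\lambda)).
\]
For a Borel set $A$ disjoint from $E_h$, the $\mu$-integral of the right side over $Q^{-1}(A)$ is at most $K\theta_h|A|$.

Let $h_*<2\delta$ be the smallest scale used. Every point of $Q(\Lambda)\subset E_1$ lies in $E_{h_*}$ or in $E_{2h}\setminus E_h$ for some $h\in[h_*,1/2]$. By \eqref{eq:dom} and \eqref{eq:Eh}, both posteriors give $Q^{-1}(E_{h_*})$ mass at most $K\delta^{r-s}$. Therefore
\[
\dtv(P_Q,P_{Q'})\le K\delta^{r-s}+K\sum_h(\delta/h)^{r-1}h^{r-s}\le K\delta^{r-s},
\]
where the last step uses $s>1$.
\end{proof}

\subsection{Near-critical values at the threshold}

Bates \cite{Bates} proved that the critical values of a $C^{s-1,1}$ map form a null set. We need a quantitative version. Let $\sigma_1\ge\dots\ge\sigma_m$ denote singular values.

\begin{theorem}\label{thm:bates}
Let $Q:\Lambda\to\R^m$ satisfy $\|Q\|_{C^s}\le L$, and let $Z_\epsilon=\{\lambda\in\Lambda:\sigma_m(DQ(\lambda))\le\epsilon\}$. Then
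\[
|Q(Z_\epsilon)+B_\epsilon|\le K(\log1/\epsilon)^{-s}\qquad(0<\epsilon\le1/2).
\]
\end{theorem}

Section~\ref{sec:lower} shows that this order is attained. The main step concerns the points where a scalar function of $s$ variables is flat. Such points with different values must be separated by regions of positive volume, and we measure this cost at each scale with the Sobolev inequality. Put $U=[0,1]^s$ and $U^+=[-s,s+1]^s$.

\begin{lemma}\label{lem:flat}
Let $j\ge1$, $h=2^{-j}$ and $Z\subset U$. Let $F:U^+\to\R$ be continuously differentiable, with $|\nabla F(x)|\le(|x-z|+h)^{s-1}$ for all $x\in U^+$ and $z\in Z$. Then $|F(Z)+B_{h^s}|\le Kj^{-s}$.
\end{lemma}

\begin{proof}
Let $A(j)$ be the supremum of $|F(Z)+B_{h^s}|$ over all such $F$ and $Z$. It is bounded and nonincreasing in $j$. We show that, for large $j$,
\begin{equation}\label{eq:rec}
A(2j)\le\frac Kj\,A(j)^{1-1/s}.
\end{equation}
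The numbers $\alpha_j=j^sA(j)$ then satisfy $\alpha_{2j}\le K\alpha_j^{1-1/s}$. They are therefore bounded along powers of $2$, and monotonicity of $A$ completes the proof.

Let $F$ and $Z\ne\emptyset$ be admissible for $h=2^{-2j}$. Put
\[
h_1=2^{-j},\qquad \Delta=F(Z)+B_{h^s},\qquad d(x)=\dist(x,Z)+h_1,
\]
so that $|\nabla F|\le d^{s-1}$. Tile $U$ by cubes $D$ of side $h_1$. Rescaling the domain by $h_1$ and the values by $h_1^s$ shows that $\Delta_D=F(Z\cap D)+B_{h^s}$ has measure at most $A(j)|D|$.

Fix a power of $2$, $\tau\in[2(\sqrt s+1)h_1,1]$, and tile $\R$ by intervals $I$ of length $\tau^s$. Let $U_I$ be the union of the cubes $D$ for which $\Delta_D$ meets $I$. Then $|\Delta\cap I|\le\min\{\tau^s,A(j)|U_I|\}$, and so
\begin{equation}\label{eq:interp}
|\Delta\cap I|\le\tau\,A(j)^{1-1/s}|U_I|^{1-1/s}.
\end{equation}
On $U_I$ we have $d\le\tau/2$ and $\dist(F,I)\le\tau^s$. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. The Lipschitz function
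\[
\phi_I=\chi(2d/\tau)\,\chi\big(\dist(F,I)/\tau^s\big)
\]
has compact support in the interior of $U^+$ and equals $1$ on $U_I$. The Sobolev inequality $\|\phi_I\|_{s/(s-1)}\le\|\nabla\phi_I\|_1$ gives $|U_I|^{1-1/s}\le\|\nabla\phi_I\|_1$. The second factors in the $\phi_I$ have bounded overlap, so
\[
\sum_I\|\nabla\phi_I\|_1\le K\int_{\{d\le\tau\}}\Big(\frac{\mathbf 1_{\{d\ge\tau/2\}}}{\tau}+\frac{d^{s-1}}{\tau^s}\Big)dx\le\frac K\tau\int_{\{d\le\tau\}}(d/\tau)^{s-1}dx .
\]
Summing \eqref{eq:interp} over $I$, we obtain
\[
|\Delta|\le KA(j)^{1-1/s}\int_{\{d\le\tau\}}(d/\tau)^{s-1}dx .
\]
For large $j$ there are at least $j/2$ choices of $\tau$. Since $s\ge2$, the sum of the last integral over these choices is at most $2|U^+|$. Averaging over $\tau$ proves \eqref{eq:rec}.
\end{proof}

For the remaining near-critical points we use Yomdin's bound for polynomials; see \cite{Yomdin} and \cite[Chapter~7]{YC}.

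\begin{theorem}[Yomdin]\label{thm:yomdin}
Let $T:\R^n\to\R^m$, $m\le n$, be a polynomial map, let $D$ be a cube of side $\tau$, and let $t_1\ge\dots\ge t_m\ge0$. The image under $T$ of $\{x\in D:\sigma_i(DT(x))\le t_i\text{ for all }i\}$ can be covered by $K\sum_{i=0}^mt_1\cdots t_i(\tau/\beta)^i$ balls of radius $\beta$, for any $\beta>0$. The constant depends only on $n$, $m$ and the degree of $T$.
\end{theorem}

\begin{lemma}\label{lem:scalar}
Let $F\in C^s(U^+)$ satisfy $|D^sF-H|\le1$ almost everywhere for some constant symmetric tensor $H$. Let $Z=\{x\in U:|\nabla F(x)|\le\epsilon\}$, where $0<\epsilon\le1/2$. Then $|F(Z)+B_\epsilon|\le K(\log1/\epsilon)^{-s}$, with $K$ depending only on $s$.
\end{lemma}

\begin{proof}
Let $T_z$ be the Taylor polynomial of $F$ of degree $s-1$ at $z$, plus the term $H[(x-z)^{\otimes s}]/s!$. Then $|F-T_z|\le K|x-z|^s$ and $|\nabla F-\nabla T_z|\le K|x-z|^{s-1}$. Define
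\[
b(z,\tau)=|H|+\sum_{i=1}^{s-1}|D^iF(z)|\,\tau^{i-s},
\]
which is nonincreasing in $\tau$. By equivalence of norms on polynomials, there is an integer $M=M(s)\ge2$ with the following property. If a cube of side $\tau$ contains $z$, then $|\nabla T_z|\ge c\,b(z,\tau)\tau^{s-1}$ on one of its $M^s$ congruent subcubes. Choose $K_0=K_0(s)$ so large that $b(z,\tau)>K_0$ forces $|\nabla F|>\tau^{s-1}$ on that subcube.

We may assume that $\epsilon$ is small. Let $j\asymp\log1/\epsilon$ be the largest integer for which $h=M^{-2j}$ satisfies $h^s\ge\epsilon$. Call $z\in Z$ flat if $b(z,\sqrt h)\le K_0$. For flat $z$ we have $|\nabla F(x)|\le K(|x-z|+\sqrt h)^{s-1}$. By Lemma~\ref{lem:flat}, applied to $F/K$, the flat points contribute at most $Kj^{-s}$.

Any $M$-adic cube of side $\tau\in[h,\sqrt h]$ that contains a non-flat point of $Z$ has a child that misses $Z$. So the non-flat points lie in $M$-adic cubes of side $h$ with total volume at most $(1-M^{-s})^j$. On each such cube, apply Theorem~\ref{thm:yomdin} to $T_z$, for a point $z$ of the cube, with $t_1=Kh^{s-1}$ and $\beta=h^s$. The cube contributes at most $Kh^s$. The total is at most $K(1-M^{-s})^j\le Kj^{-s}$.
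\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bates}]
Extend $Q$ to $\R^n$ with $C^s$ norm at most $K$, and assume that $\epsilon$ is small. For $m=1$, apply Lemma~\ref{lem:scalar} to $Q/K$. For $m\ge2$, define $\kappa$ by $\kappa^{1+s^2}=\sqrt\epsilon$, and put $\varrho=\kappa^s$.

First consider the points of $Z_\epsilon$ with $\sigma_{m-1}(DQ)\le\kappa$. Tile $\Lambda$ by cubes of side $\tau$, where $\tau^{s-1}\asymp\kappa$. Apply Theorem~\ref{thm:yomdin} to the Taylor polynomials of degree $s-1$, with $\beta=\tau^s\ge\epsilon$, $t_{m-1}=t_m=K\kappa$, and the other $t_i$ equal to $K$. These points contribute at most $K\tau^{-n}\kappa^{2-m}\tau^{sm}\le K\kappa$.

The other points of $Z_\epsilon$ are covered by $K\varrho^{-n}$ balls of radius $\varrho$ centered at such points. It suffices to show that each ball contributes at most $K\varrho^n(\log1/\epsilon)^{-s}$. Move its center and the image of its center to the origins. By the singular value decomposition, there are orthonormal coordinates $\lambda=(w,x)\in\R^{m-1}\times\R^s$ and $Q=(G,f)\in\R^{m-1}\times\R$ in which
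\[
D_xG(0)=0,\qquad |Df(0)|\le\epsilon,\qquad |A|\le K,\qquad |A^{-1}|\le1/\kappa,\qquad\text{where }A=D_wG(0).
\]
We work within a large fixed multiple of $\varrho$ from the origin. There $|Df|\le K\varrho$, and the derivative of $(w,x)\mapsto(A^{-1}G,x)$ is within $K\varrho/\kappa\le1/2$ of the identity. The inverse $\Psi$ of this map satisfies $|D\Psi|\le2$ and $|D^i\Psi|\le K\kappa^{1-i}$ for $i\le s$. We have
\[
Q(\Psi(y,x))=(Ay,F(y,x)),\qquad F=f\circ\Psi,\qquad |DF|\le K\varrho,\qquad |D^2F|\le K .
\]

The derivative $D^sF$ is a sum of terms $(D^jf\circ\Psi)[D^{i_1}\Psi,\dots,D^{i_j}\Psi]$ with $i_1+\dots+i_j=s$. The term with $j=s$ is bounded by $K$. The term with $j=1$ is bounded by $K\varrho\kappa^{1-s}\le K$. Every other term has Lipschitz constant at most $K\kappa^{-s}=K/\varrho$. Hence $D^sF$ stays within $K$ of a constant tensor.

Suppose that $\Psi(y,x)$ belongs to $Z_\epsilon$ and to the ball. There is a unit vector $(\xi',\xi_m)$ with $|A^\top\xi'+\xi_m\nabla_yF|\le2\epsilon$ and $|\xi_m\nabla_xF|\le2\epsilon$. The first bound gives $|\xi'|\le K\varrho/\kappa\le1/2$, so the second gives $|\nabla_xF(y,x)|\le4\epsilon$. If $(Ay',z)$ is within $\epsilon$ of $Q(\Psi(y,x))$, then $|y'-y|\le\epsilon/\kappa$, and therefore
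\[
|\nabla_xF(y',x)|+|F(y',x)-z|\le K\epsilon/\kappa .
\]
For fixed $y'$, rescale $x$ by $K\varrho$ and $F(y',\cdot)$ by $K\varrho^s$. Lemma~\ref{lem:scalar} applies with tolerance $K\epsilon\kappa^{-1}\varrho^{-s}=K\sqrt\epsilon$. It shows that the possible $z$ have measure at most $K\varrho^s(\log1/\epsilon)^{-s}$. The possible $Ay'$ have measure at most $K\varrho^{m-1}$. Since $s+m-1=n$, Fubini's theorem gives the required bound.
\end{proof}

\subsection{Smoothness at the threshold}

Away from the near-critical values, crude estimates now suffice, because powers of $\epsilon$ are negligible next to the logarithmic term.

\begin{proof}[Proof of Theorem~\ref{thm:stab} for $r=s$]
Assume that $\delta$ is small, and put $\epsilon=\delta^{1/(3m+10)}$ and $\Delta=Q(Z_\epsilon)+B_\epsilon$. Note that $\|Q'-Q\|_{\Lip}\le2\delta$. Tile $\Lambda$ by cubes of side $h\asymp\epsilon$, with $h/\epsilon$ small. On the cubes that meet $Z_\epsilon$, both $Q$ and $Q'$ take values in $\Delta$. Let $\mu_0$ be the restriction of $\mu$ to the other cubes. We claim that if $\beta=\|v\|_{\Lip}\le c\epsilon^2$, then $(Q+v)_\#\mu_0$ has a density and
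\begin{equation}\label{eq:subm}
\dtv\big((Q+v)_\#\mu_0,\,Q_\#\mu_0\big)\le K\beta/\epsilon^2 .
\end{equation}

On a cube that misses $Z_\epsilon$, let $T$ be the affine Taylor polynomial of $Q$ at the center, and let $A$ be a right inverse of $DT$ with $|A|\le1/\epsilon$. Put $\Psi=\mathrm{id}+A(Q-T)$ and $\Psi'=\Psi+Av$. Then $Q=T\circ\Psi$ and $Q+v=T\circ\Psi'$. Moreover $\Lip(\Psi-\mathrm{id})\le1/4$, $\Lip(D\Psi)\le K/\epsilon$ and $\|\Psi'-\Psi\|_{\Lip}\le\beta/\epsilon$. At a point in both images of the cube, the two preimages are within $2\beta/\epsilon$, so the densities of the two image measures differ by at most $K\beta/\epsilon^2$. By the contraction mapping principle, a point in only one image comes from within $2\beta/\epsilon$ of the boundary of the cube. The two image measures are thus at distance at most $Kh^n\beta/\epsilon^2$. Applying $T$ and summing over the cubes proves the claim.

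Let $\pi$ and $\pi'$ be the densities of $Q_\#\mu_0$ and $Q'_\#\mu_0$. Off $\Delta$ they are also the densities of $Q_\#\mu$ and $Q'_\#\mu$. Let $\tilde\pi\ge0$ be a mollification of $\pi$ at scale $b=\epsilon^3$. Applying \eqref{eq:subm} to constant $v$ and to $v=Q'-Q$ gives $\|\tilde\pi-\pi\|_1+\|\pi'-\pi\|_1\le K\epsilon$. Define
\[
\tilde\rho=\min\{C,\ g/(\tilde\pi+b)\}.
\]
Off $\Delta$ we have $g\le C\pi$, and hence $|\tilde\rho\pi-g|\le C|\pi-\tilde\pi-b|$. Since $\tilde\rho$ and $g$ vanish outside $[0,1]^m$,
\[
\int_{\R^m\setminus\Delta}\big(|\tilde\rho\pi-g|+|\tilde\rho\pi'-g|\big)\,dq\le K\epsilon .
\]
On the set where $Q,Q'\notin\Delta$, this bounds the $L^1(\mu)$ distances from $\rho_Q\circ Q$ to $\tilde\rho\circ Q$ and from $\rho_{Q'}\circ Q'$ to $\tilde\rho\circ Q'$. Also $\Lip(\tilde\rho)\le Kb^{-m-3}$, so $|\tilde\rho\circ Q-\tilde\rho\circ Q'|\le K\delta b^{-m-3}=K\epsilon$.

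On the rest of $\Lambda$, both maps take values in $Q(Z_{2\epsilon})+B_{2\epsilon}$. By \eqref{eq:dom} and Theorem~\ref{thm:bates}, each posterior has mass at most $K(\log1/\delta)^{-s}$ there.
\end{proof}

\section{Computational considerations}\label{sec:comp}

A standard surrogate attains the optimal rate. We count model evaluations only, and we regard computations with the surrogate as exact.

\medskip
\noindent{\bf Algorithm 1} (posterior of an interpolant).
\begin{enumerate}
\item Let $k=\lceil r\rceil-1$, and let $j\ge1$ be the largest integer with $(kj+1)^n\le N$. Evaluate $Q$ on the uniform grid of spacing $1/(kj)$.
\item Form the continuous tensor product Lagrange interpolant $Q_N$, of degree $k$ in each variable on cubes of side $1/j$.
\item Return $R(\lambda,q)=\rho_{Q_N}(Q_N(\lambda))$.
\end{enumerate}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We always have $e_N\le2$ and $\omega(\epsilon)\le2$. So we may assume that $r\ge s$, that $N$ is large and that $\epsilon$ is small. The standard interpolation estimates give $\|Q-Q_N\|_\infty\le Kj^{-r}$ and $\Lip(Q-Q_N)\le Kj^{1-r}$. Theorem~\ref{thm:stab} with $\delta=KN^{-1/n}$ bounds $e_N$.

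If $Q,Q'\in\cQ_r$ and $\|Q-Q'\|_\infty\le\epsilon$, then interpolation between the supremum and $C^r$ norms gives $\Lip(Q-Q')\le K\epsilon^{1-1/r}$. Theorem~\ref{thm:stab} with $\delta=K\epsilon^{1/r}$ bounds $\omega(\epsilon)$.
\end{proof}

\section{Analytical examples}\label{sec:examples}

One construction gives the lower bounds in all three regimes. We build a model with many plateaus at distinct heights, and then we tilt some of the plateaus. The use of a sum of one-dimensional staircases to produce many critical values follows Grinberg \cite{Grinberg}. Critical sets of positive volume whose values are spread out appear in work of Alberti, Bianchini and Crippa \cite{ABC}.

\subsection{A model with many plateaus}

Write $\lambda=(y,x)\in[0,1]^{m-1}\times[0,1]^s$. Choose a cube $Y\subset(0,1)^{m-1}$ and an interval $[q_*,q_*+V_0]\subset(0,1)$ such that $g\ge c$ on their product. If $m=1$, then $y$ and $Y$ are absent. Fix an integer $J\ge1$ and a constant $\zeta\in(0,1/2]$, to be chosen below independently of $J$. Put
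\[
S=\sum_{j=1}^J2^{j(1-s/r)},\qquad V=2^{-s}V_0S^{-r}\le V_0,\qquad \ell=2^{-sJ}V,\qquad \gamma_j=\frac{\zeta\,2^{-js/r}}{S}.
\]
Then
\begin{equation}\label{eq:V}
V\asymp\begin{cases}1,&r<s,\\ J^{-s},&r=s,\\ 2^{-J(r-s)},&r>s,\end{cases}
\qquad 2^{-js}V\le\zeta^{-r}\gamma_j^r,\qquad \gamma_J\le\zeta2^{-J},\qquad \ell\le2^{-rJ}.
\end{equation}

Divide $[1/4,3/4]$ into $2^J$ \emph{plateaus} $I_b$, indexed by $b\in\{0,1\}^J$ in lexicographic order, and the \emph{gaps} between them. If two consecutive words first differ in position $j$, the gap between their plateaus has length $\gamma_j$. The gaps have total length $\sum_j2^{j-1}\gamma_j=\zeta/2$, so we give each plateau length $h=2^{-J-1}(1-\zeta)$.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/8]$, $\psi(t)=t$ on $[1/4,3/4]$, and $\psi=1$ on $[7/8,\infty)$. Define $w=V\sum_jb_j2^{-js}$ on $I_b$. Join consecutive values by rescaled copies of $\psi$ on the gaps, and extend $w$ to $[0,1]$ by constants. Then $w$ is smooth and nondecreasing. Across a gap of length $\gamma_j$ it rises by at most $2^{-js}V$, and by exactly $\ell$ if $j=J$.

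Fix a smooth nondecreasing function $u$ with $u(0)=-2$, $u(1)=1$, and $u=q_*$ on $[1/4,3/4]$. Set
\[
f(x)=u(x_1)+\frac{\ell x_1}{8}+\sum_{k=1}^s2^{k-1}w(x_k).
\]
On $I_{b^1}\times\dots\times I_{b^s}$, the last sum is $\ell$ times an integer in $[0,2^{sJ})$ whose binary digits interleave those of $b^1,\dots,b^s$. Different products of plateaus give different integers.

Divide $Y$ into $2^{J(m-1)}$ congruent cubes. An index $i$ consists of one such cube $Y_i$ and words $b^1,\dots,b^s$, where $b^1$ ends in $0$. There are $M=2^{nJ-1}$ indices, and the integer $n_i$ attached to $i$ is even. If $I_{b^1}=[\alpha,\alpha+h]$, then the next gap has length $\gamma_J$, and we put
\[
D_i=Y_i\times[\alpha,\alpha+h+\gamma_J]\times I_{b^2}\times\dots\times I_{b^s}.
\]
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[1/8,7/8]$ and equals $1$ on $[1/4,3/4]$. Let $\chi_i$ be the product of copies of $\chi$ rescaled to the $n-1$ sides of $D_i$ other than the $x_1$ side. For $a\in\{0,1\}^M$ define
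\begin{equation}\label{eq:bump}
\phi_i=\ell\,\chi_i\Big[\psi\Big(\frac{x_1-\alpha}{h}\Big)-\psi\Big(\frac{x_1-\alpha-h}{\gamma_J}\Big)\Big],\qquad
Q_a=\Big(y,\ f+\sum_ia_i\phi_i\Big).
\end{equation}
The $\phi_i$ have disjoint compact supports. Let $\Gamma$ be the complement of these supports in $\Lambda$. All the maps $Q_a$ agree on $\Gamma$. We write $\pi_a$ and $\rho_a$ for $\pi_{Q_a}$ and $\rho_{Q_a}$, and we use the subscripts $0$ and $1$ for the two constant vectors $a$.

\begin{lemma}\label{lem:family}
For a suitable $\zeta$, and for $L$ and $C$ large independently of $J$, every $Q_a$ belongs to $\cQ_r$, is $C^\infty$, and has a Jacobian of full rank everywhere. If $a$ and $a'$ differ in at least $M/2$ positions, then
\begin{equation}\label{eq:sep}
\int_\Gamma|\rho_a(Q_0)-\rho_{a'}(Q_0)|\,d\mu\ge cV,\qquad \|\pi_a-\pi_{a'}\|_1\ge c .
\end{equation}
\end{lemma}

\begin{proof}
The only place where $\phi_i$ decreases in $x_1$ is the gap in $D_i$, and there $w$ increases at least as fast. So the last component of $Q_a$ has $x_1$ derivative at least $\ell/8$. Hence the Jacobian has full rank and $\pi_a$ exists.

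Let $Y_i'$ be the cube concentric with $Y_i$ with half the side, and put
\[
W_i=Y_i'\times\big(q_*+\ell n_i+\ell\,[3/8,3/4]\big).
\]
These sets are disjoint, $|W_i|\asymp V/M$, and $g\ge c$ on them. For every $a$,
\[
Q_a(D_i)\subset Y_i\times\big(q_*+\ell n_i+\ell\,[0,9/8]\big).
\]
Thus no box other than $D_i$ has points mapped into $W_i$. Consequently, on $W_i$ the density $\pi_a$ equals $\pi_0$ or $\pi_1$ according to the value of $a_i$.

Let $\pi_\Gamma$ be the density of $(Q_0)_\#(\mu|_\Gamma)$. We estimate these densities on $W_i$, with constants independent of $\zeta$. Under $Q_0$, the plateau part of $D_i$ misses $W_i$. In the gap part, every $x_1$ segment crosses the last side of $W_i$, and does so with slope $\ell(1/\gamma_J+1/8)$. The gap part therefore contributes a density of order $\gamma_Jh^{s-1}/\ell$. So does the portion of it with $x_2$ in the first eighth of $I_{b^2}$, and that portion lies in $\Gamma$ up to a null set. Hence
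\[
\pi_\Gamma\ge c\gamma_Jh^{s-1}/\ell,\qquad \pi_0\le\pi_\Gamma+K\gamma_Jh^{s-1}/\ell .
\]
Under $Q_1$, the part of the plateau where $\chi_i=1$ crosses $W_i$ with slope $\ell(1/h+1/8)$. So $\pi_1\ge\pi_\Gamma+ch^s/\ell$. We have $\gamma_J\le4\zeta h$ and $h^s/\ell\asymp1/V$. We may therefore fix $\zeta$ so that
\[
\pi_\Gamma\ge c\,\pi_0,\qquad \pi_1-\pi_0\ge c/V\qquad\text{on every }W_i .
\]

Let $W$ be the union of the $W_i$ with $a_i\ne a_i'$, so that $|W|\ge cV$. The second inequality in \eqref{eq:sep} follows at once. The integral in the first is at least
\[
\int_Wg\,\frac{\pi_\Gamma}{\pi_0}\,\frac{\pi_1-\pi_0}{\pi_1}\,dq\ \ge\ \frac cV\int_W\frac{dq}{\pi_1}\ \ge\ \frac cV|W|^2\ \ge\ cV ,
\]
by the Cauchy--Schwarz inequality and $\int\pi_1=1$.

It remains to check the bounds in the definition of $\cQ_r$. By \eqref{eq:V}, for $1\le k\le\lceil r\rceil$ we have $|w^{(k)}|\le K\gamma_j^{r-k}$ on a gap of length $\gamma_j$, and $|D^k\phi_i|\le K\gamma_J^{r-k}$. The function $w'$ has compact support inside each gap, and the $\phi_i$ have disjoint supports. It follows that $\|Q_a\|_{C^r}\le K$. Along every $x_1$ segment of $\Lambda$, the last component of $Q_a$ is $K$-Lipschitz and its range contains $[0,1]$. Hence $\pi_a\ge(\min p)/K$ on $[0,1]^m$, and $g\le K\pi_a$. None of these constants depends on $J$, $L$ or $C$.
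\end{proof}

\subsection{The lower bounds}\label{sec:lower}

We pass to randomized algorithms by Bakhvalov's averaging argument; see \cite{Novak}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main} and of Proposition~\ref{prop:forward}]
Let $J$ be the smallest integer with $M\ge2N$, and fix the random seed of the algorithm. An evaluation of $Q_a$, with all its derivatives, depends on at most one bit $a_i$, namely the one whose bump contains the point in its support. Let $a'$ be obtained from $a$ by flipping every bit that the algorithm does not touch when it is run on $Q_a$. The runs on $Q_a$ and $Q_{a'}$ are identical. Thus $a\mapsto a'$ is an involution, and it changes at least $M/2$ bits.

Both runs return the same $R$, and $Q_a=Q_{a'}=Q_0$ on $\Gamma$. By \eqref{eq:sep}, their errors sum to at least $cV$. Averaging over $a$ and over the seed gives $e_N\ge cV$. Since $2^J\asymp N^{1/n}$, the lower bound in \eqref{eq:rate} follows from \eqref{eq:V}. The same argument with the second inequality in \eqref{eq:sep} proves Proposition~\ref{prop:forward}.

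For the modulus, let $J$ be the smallest positive integer with $2^{-rJ}\le\epsilon$. Then $\|Q_1-Q_0\|_\infty\le\ell\le\epsilon$, while $\dtv(P_{Q_0},P_{Q_1})\ge cV$ by \eqref{eq:sep}. We conclude again with \eqref{eq:V}.
\end{proof}

The example also shows that Theorem~\ref{thm:bates} is sharp. Take $r=s$. On the products of plateaus, $\sigma_m(DQ_0)\le\ell$, and the $\ell$-neighborhood of their image has measure at least $cV\asymp(\log1/\ell)^{-s}$.

\subsection{The posterior mean}

The loss of stability is not caused only by the strength of the total variation metric.

\begin{proposition}\label{prop:mean}
Let the prior be uniform, let $r>1$, and let $L$ and $C$ be sufficiently large. For every small $\epsilon$ there are $Q,Q'\in\cQ_r$ with $\|Q-Q'\|_\infty\le\epsilon$ whose posterior means of $\lambda_{m+1}$ differ by at least $c\,\omega(\epsilon)$.
\end{proposition}

\begin{proof}
Recall that $\lambda_{m+1}=x_2$, and take the smallest $J$ with $2^{-rJ}\le\epsilon$. Replace the bracket in \eqref{eq:bump} by $t\chi(t)$, where $t=(x_1-\alpha)/h$. The bumps are then supported in the plateaus. Replace the slope $\ell/8$ in $f$ by a slope in $(0,\ell/8]$ for which the last component of $Q_1$ has nonzero $x_1$ derivative almost everywhere. Only countably many slopes are excluded.

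For $x_2\le1/4$, the maps $Q_0$ and $Q_1$ coincide and do not depend on $x_2$. Define $Q$ by substituting $|2x_2-1|$ for $x_2$ in $Q_0$. Define $Q'$ in the same way, but use $Q_1$ on the half $x_2>1/2$. Both maps have a Jacobian of full rank almost everywhere, and they belong to $\cQ_r$ by the last paragraph of the proof of Lemma~\ref{lem:family}. Also $\|Q-Q'\|_\infty\le\ell\le\epsilon$. By symmetry, $x_2$ has mean $1/2$ under $P_Q$.

Let $A^+\subset\{x_2\ge5/8\}$ be the union of the supports of the bumps in $Q'$, and let $A^-$ be its mirror image under $x_2\mapsto1-x_2$. The density of $P_{Q'}$ is symmetric outside $A^+\cup A^-$. The set $A^+$ contributes a push-forward density of at least $c/V$ on every $W_i$. The Cauchy--Schwarz inequality then gives $P_{Q'}(A^+)\ge cV$, as before. The set $Q'(A^-)$ has measure at most $2^{sJ}\ell h=Vh$, so $P_{Q'}(A^-)\le KVh$ by \eqref{eq:dom}. The mean of $x_2-1/2$ under $P_{Q'}$ is therefore at least $cV-KVh$. For large $J$ this is at least $cV/2$, and $V\asymp\omega(\epsilon)$.
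\end{proof}

\section{Comparison with existing approaches}\label{sec:compare}

\subsection{Density estimation and surrogate models}

The rate $N^{-2/(m+4)}$ in \cite{BJW} relies on smoothness of $\pi_Q$. By Theorem~\ref{thm:main}, a bound on the model yields a uniform guarantee of that order, by any method, exactly when $r\ge s+2n/(m+4)$.

The closest earlier results are the convergence theorems of Butler, Jakeman and Wildey \cite{BJW2} and Butler, Wildey and Zhang \cite{BWZ}. They ask less of the surrogate than we do, namely convergence in $L^\infty$ or $L^p$, but they impose conditions on the approximate push-forward densities. Theorem~\ref{thm:stab} imposes none, and its rates cannot be improved. Prasadan, Estep and Bingham \cite{PEB} study continuity of the solution with respect to the observed distribution.

For a scalar QoI with gradient bounded away from zero, Ditkowski, Fibich and Sagiv \cite{DFS} approximate the push-forward density by splines at the rate $N^{-(r-1)/n}$, for integer $r$. For $r>s$, our rate for the posterior is slower by the equivalent of exactly $n-m$ derivatives, and it requires no lower bound on the gradient.

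\subsection{The statistical Bayesian approach}

With additive Gaussian noise of fixed covariance and a fixed datum, the classical posterior is Lipschitz in $\|Q-Q'\|_\infty$ on bounded sets of models; see \cite{Stuart} for such estimates. Interpolation then gives the error $O(N^{-r/n})$ for every $r$, with no threshold. The classical posterior is normalized once, over all of $\Lambda$. The consistent posterior is normalized separately on each contour, and Section~\ref{sec:examples} exploits this by moving prior mass between nearby contours.

\subsection{Quantitative forms of Sard's theorem}

The exponent $r-s$ in \eqref{eq:Eh} is Yomdin's exponent for near-critical values \cite{Yomdin,YC}. The addition here is \eqref{eq:good}: outside a set of the same order of measure, the push-forward density is nearly constant on small balls and stable under perturbation, both in relative terms. Theorem~\ref{thm:bates} gives the optimal rate in Bates's theorem \cite{Bates}. We are not aware of earlier versions of these two statements.

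\section{Conclusion}\label{sec:conclusion}

For underdetermined models on a cube, under Assumption~\ref{as:dens}, we have found the order of the optimal error for the consistent Bayesian posterior, and of its modulus of continuity in the model, at every smoothness $r>1$. Uniform convergence is possible exactly when $r\ge n-m+1$, although the push-forward of the prior can never be approximated uniformly. These are worst-case statements about approximating the posterior density, and a particular model may be much easier. We have not treated the case $m=n$, unbounded parameter domains, or the arithmetic cost of computing the push-forward of the surrogate.

\end{document}
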